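# ON THE NUMBER OF STRICT LOCAL SOLUTIONS OF A QUADRATIC PROGRAM IN FOUR VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $m\ge1$ we construct a problem

$$\text{Minimize } f(x):=c^Tx+\tfrac12x^TDx\quad\text{subject to } Ax\ge b,\ x\ge0,$$

with $A\in\mathbf R^{m\times4}$, whose constraint set is a polytope with $(m+1)(m+4)/2$ vertices, each of them a strict local solution. This is the largest number of vertices that such a polytope can have. We also prove that no problem of this size has more than $(m+5)(m+6)/2$ strict local solutions, so the maximum is $m^2/2+O(m)$. As a consequence of the construction, for all large $N$ a quadratic form can have more than $1.5005^N$ strict local minimizers on the standard simplex of $\mathbf R^N$.

*Mathematics subject classification.* 90C20, 90C26, 90C31, 52B05.

*Key words and phrases.* Quadratic programming problem, local solution map, continuity, Upper Bound Theorem.

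## 1. Introduction

For a symmetric matrix $D\in\mathbf R^{n\times n}$, a matrix $A\in\mathbf R^{m\times n}$ and vectors $c\in\mathbf R^n$, $b\in\mathbf R^m$, let $(P)$ be the problem

$$\begin{aligned}&\text{Minimize}\quad f(x):=c^Tx+\tfrac12x^TDx,\\&\text{subject to}\quad Ax\ge b,\quad x\ge0.\end{aligned}$$

It has $N:=m+n$ inequalities. We write $\mathrm{sol}(D,A,c,b)$ for the set of its global solutions.

Tam [12, Theorem 3.1] proved that $\mathrm{sol}(\cdot)$ is lower semicontinuous at $(D,A,c,b)$ exactly when the following conditions hold:

(a) some $x\ge0$ satisfies $Ax>b$;

(b) $\mathrm{sol}(D,A,0,0)=\{0\}$;

(c) the global solution is unique.

One step of the proof [12, Lemma 3.6] shows that a finite solution set meets the relative interior of each face at most once. The paper closes with a remark on the corresponding question for local solutions. For these, uniqueness is no longer necessary. Phu and Yen [10] showed that lower semicontinuity of the local solution map allows at most $\binom N{\min\{\lfloor N/2\rfloor,n\}}$ local solutions.

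We ask how far such bounds can be improved. Let $\nu(n,m)$ be the largest number of strict local solutions of a problem $(P)$. We treat $n=4$, the first dimension in which a polytope can have superlinearly many vertices. For $N\ge8$ the bound of [10] is then $\binom N4$. Counting faces reduces this to order $N^2$.

To our knowledge, the best lower bound for large $N$ has been about $N^2/4$. It comes from minimizing $-\|x\|^2$ over a product of two regular polygons. A $4$-polytope with $N$ facets may have about twice as many vertices, the standard examples being the duals of cyclic polytopes. For $N\ge8$, however, these cannot be inscribed in a sphere [7] (see also [6]), so the argument used for polygons does not apply to them.

We prove that

$$\frac{(m+1)(m+4)}2\ \le\ \nu(4,m)\ \le\ \frac{(m+5)(m+6)}2\qquad(m\ge1).\tag{1.1}$$

The lower bound is attained on an open set of data, on which both the global and the local solution maps are continuous.

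The construction also has a consequence in growing dimension. Bomze, Schachinger and Ullrich [5] showed that the number of strict local solutions of a quadratic program over the standard simplex of $\mathbf R^N$ can grow at the rate $15120^{1/24}\approx1.4933$. Further constructions are given in [4]. All published rates known to us are below $3/2$. We obtain a rate above $1.5005$.

The upper bound in (1.1) is proved in Section 2. Section 3 contains the construction, which is the main result, and its consequences.

We use the following notation. A *system* is a finite family $\mathcal G$ of affine functions, and

$$\Delta(\mathcal G):=\{x: g(x)\ge0\text{ for all }g\in\mathcal G\}.$$

A member $g$ is *active* at $x$ if $g(x)=0$. The linear part of $g$ is $\bar g$. For a face $G$ of a polytope, $\operatorname{par}G$ is the linear space parallel to $G$. We say that $G$ *carries* $x$ if $x$ lies in the relative interior of $G$. We shall need one case of the Upper Bound Theorem [9]:

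$$\text{a $4$-polytope with at most $N$ facets has at most $N(N-3)/2$ vertices.}\tag{1.2}$$

## 2. An upper bound for the number of strict local solutions

A strict local solution need not be a vertex, so (1.2) alone does not bound $\nu(4,m)$.

**Theorem 2.1.** *For every $m\ge1$ one has $\nu(4,m)\le(m+5)(m+6)/2$.*

Throughout this section $Q(w):=w^TDw$.

**Lemma 2.1.** *Suppose that $(P)$ has $r$ distinct strict local solutions. Then there are a simple $n$-polytope $\Pi$ with at most $N+1$ facets and a set $X\subset\Pi$ of $r$ points such that*

(i) *$Q(x-x')<0$ for all distinct $x,x'\in X$;*

(ii) *$Q\ge0$ on $\operatorname{par}G$ for every face $G$ that carries a point of $X$.*

*Proof.* Let $x^1,\dots,x^r$ be the solutions. Choose disjoint closed balls $B_i$ centred at $x^i$ such that $f>f(x^i)$ at all feasible points of $\partial B_i$.

Add an inequality $x_1+\dots+x_n\le R$ that holds at every $x^i$. Then relax each of the $N+1$ inequalities by a small positive amount. For generic amounts, the active gradients are linearly independent at every point, so the result is a simple $n$-polytope $\Pi$. By compactness, $f>f(x^i)$ on $\Pi\cap\partial B_i$ if the amounts are small enough.

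Let $X$ consist of one minimizer of $f$ on each set $\Pi\cap B_i$. These points are interior to the balls. They are therefore local minimizers on $\Pi$, which gives (ii). The segment joining two of them crosses the boundaries of both balls, so the maximum of $f$ on it exceeds both end values. Thus $f$ is not convex on the segment, which gives (i).

Fix such $\Pi$ and $X$. By (i) and (ii), a face that carries a point of $X$ contains no other point of $X$. This is the familiar antichain property; compare [3], [10] and [12, Lemma 3.6].

We use the following observation twice. Let $\theta\ne0$ be a linear function on a subspace $L$, and assume that $Q\ge0$ on $\ker\theta$. Then

$$K_\theta:=\{w\in L: Q(w)<0,\ \theta(w)>0\}$$

is a convex cone, because $Q$ is convex on the hyperplane $\theta=1$.

The next lemma is a version of a known restriction on evolutionarily stable strategies; compare [13].

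**Lemma 2.2.** *For any face $G$ of $\Pi$, at most two facets of $G$ carry points of $X$.*

*Proof.* Suppose that distinct facets $G\cap\{g_i=0\}$ carry points $x_i\in X$, $i=1,2,3$, where $g_i\ge0$ on $G$. Then $g_i(x_j)>0$ for $i\ne j$. Let $\theta$ be the restriction of $\bar g_1$ to $\operatorname{par}G$.

By (i) and (ii), the values $g_1(x_j)$ are distinct, so we may assume $0=g_1(x_1)<g_1(x_2)<g_1(x_3)$. Then $x_2-x_1$ and $x_3-x_2$ lie in $K_\theta$, and

$$\bar g_2(x_2-x_1)<0<\bar g_2(x_3-x_2).$$

Hence the convex cone $K_\theta$ meets $\ker\bar g_2$. This contradicts (ii) for $x_2$.

**Lemma 2.3.** *Let $G$ be a three-dimensional face of $\Pi$. Call a vertex of $G$ full if all three edges of $G$ at that vertex carry points of $X$. Then $G$ has at most two full vertices.*

*Proof.* Let $v$ be full, and let $x_i=v+e_i$, $i=1,2,3$, be the points of $X$ on its edges. Since $Q(e_i)\ge0$ and $Q(e_i-e_j)<0$ for $i\ne j$, we have $e_i^TDe_j\ge0$ for all $i,j$. The set $G-v$ lies in the cone generated by the $e_i$. Therefore

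$$(p-v)^TD(p'-v)\ge0\qquad\text{for all }p,p'\in G.\tag{2.1}$$

Suppose that $v_1,v_2,v_3$ are distinct full vertices. For $\{i,j,l\}=\{1,2,3\}$ put $\mu_i:=(v_j-v_i)^TD(v_l-v_i)$. By (2.1),

$$Q\big(\xi(v_2-v_1)+\eta(v_3-v_1)\big)=\mu_1(\xi+\eta)^2+\mu_2\xi^2+\mu_3\eta^2\ge0.$$

So $Q\ge0$ on a plane in $\operatorname{par}G$, which we write as $\ker\theta$. By (i), the relation $x'-x\in K_\theta$ defines a total order $x\prec x'$ on $X\cap G$. Let $x_*$ be its first element.

Return to an arbitrary full vertex $v$, and number its points so that $x_1\prec x_2\prec x_3$. Write $x_*-v=\sum\alpha_ie_i$ with $\alpha_i\ge0$. If $x_*\ne x_1$, then

$$(1-\alpha_1-\alpha_2-\alpha_3)e_1=(x_1-x_*)+\alpha_2(x_2-x_1)+\alpha_3(x_3-x_1)\in K_\theta,$$

contrary to $Q(e_1)\ge0$. Hence $x_*=x_1$. It follows that $v_1,v_2,v_3$ are all endpoints of the edge carrying $x_*$, which is impossible.

**Proof of Theorem 2.1.** Let $n=4$, and let $\Pi$ have $M\le m+5$ facets. Denote by $r_j$ the number of points of $X$ carried by faces of dimension $j$. If $r_4>0$ then $|X|=1$, so assume $r_4=0$.

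For a vertex $v$, let $\delta(v)\le4$ be the number of edges at $v$ that carry points of $X$. We have $\delta(v)=0$ if $v\in X$, and in all cases $\delta(v)/2\le1+\frac12\binom{\delta(v)}3$. Any three edges at a vertex determine a facet, so Lemma 2.3 gives $\sum_v\binom{\delta(v)}3\le2M$. Together with (1.2), this yields

$$r_0+r_1=r_0+\frac12\sum_v\delta(v)\le\frac{M(M-3)}2+M.$$

Each two-dimensional face lies in two facets. If a facet carries a point of $X$, none of its two-dimensional faces does. Otherwise at most two of them do, by Lemma 2.2. Thus $2r_2+2r_3\le2M$. Altogether,

$$|X|\le\frac{M(M+1)}2\le\frac{(m+5)(m+6)}2.$$

## 3. Problems in which every vertex is a strict local solution

**Definition 3.1.** Let $F$ be a quadratic function and $\mathcal G$ a system on $\mathbf R^n$. A point $v\in\Delta(\mathcal G)$ is a *firm vertex* of $(F,\mathcal G)$ if exactly $n$ members are active at $v$, their gradients are linearly independent, and $\nabla F(v)$ is a combination of these gradients with strictly positive coefficients.

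The main theorem says that the bound (1.2) can be attained with all vertices firm.

**Theorem 3.1.** *For every $m\ge1$ there is a problem $(P)$ with $n=4$ whose constraint set is a simple polytope with exactly $(m+1)(m+4)/2$ vertices, all of them firm. In particular, every vertex is a strict local solution. The matrix $D$ has one positive and three negative eigenvalues.*

We add the inequalities one at a time, each time bending a facet slightly along a plane. As an operation on polytopes, this is Barnette's facet splitting [2], which is related by duality to Shemer's sewing [11]. The use of widely separated scales is familiar from deformed products [1]. The new task is to make every new vertex a local solution, while keeping a supply of saddle points for the later cuts.

**Lemma 3.1.** (i) *A firm vertex of $(F,\mathcal G)$ is a strict local minimizer of $F$ on $\Delta(\mathcal G)$.*

(ii) *Under sufficiently small changes of the coefficients of $F$ and $\mathcal G$, a firm vertex moves continuously and remains firm, with the same active members.*

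(iii) *If $\Delta(\mathcal G)$ is nonempty and bounded, it remains bounded under sufficiently small changes of the coefficients.*

*Proof.* At a firm vertex $v$ there is $\kappa>0$ such that $\nabla F(v)^T(x-v)\ge\kappa\|x-v\|$ on $\Delta(\mathcal G)$. This gives (i). Assertion (ii) follows from Cramer's rule, since all inequalities involved are strict. In (iii), boundedness means that $\min_{g\in\mathcal G}\bar g<0$ on the unit sphere, and this is an open condition.

Until the end of the proof of Theorem 3.1, the coordinates on $\mathbf R^4$ are $(y,z,s,t)$. We also regard them as linear functions. Put

$$\bar f:=st-\tfrac12(y^2+z^2),\qquad f:=\bar f+s,\qquad \ell:=s-z+2t.$$

Then

$$\nabla\bar f=(-y,-z,t,s),\qquad\nabla f=(-y,-z,1+t,s).$$

**Definition 3.2.** Let $F\in\{f,\bar f\}$, and let $\mathcal G$ be a system containing $t$. A point $\pi\in\Delta(\mathcal G)$ with $z(\pi)=t(\pi)=0$ is a *pass* of $(F,\mathcal G)$ if

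- exactly three members are active at $\pi$;
- their gradients and $\nabla z$ are linearly independent;
- $\nabla F(\pi)$ is a combination of the three active gradients with strictly positive coefficients.

A pass maximizes $F$ along an edge. Cutting the edge near the pass therefore creates a local solution, and the pass itself survives.

**Lemma 3.2.** *Let $\pi$ be a pass of $(F,\mathcal G)$. Let $h=Wt-\sigma z$, where $W>0$ and $\sigma=\pm1$. Let $\varphi_V$ be affine functions converging, as $V\to\infty$, to a function $\varphi$ with $\varphi(\pi)>0$. Put $g:=Vh+\varphi_V$. Then, for large $V$, the point $\pi$ is a pass of $(F,\mathcal G\cup\{g\})$. Moreover, this pair has a firm vertex $v_V$ with $z(v_V)\ne0$, and $v_V\to\pi$ as $V\to\infty$.*

*Proof.* The first claim holds because $g(\pi)=\varphi_V(\pi)>0$.

Let $w$ be the vector orthogonal to the three active gradients with $\sigma z(w)=1$. Then $t(w)=0$ and $h(w)=-1$. The function $g$ vanishes at $v_V:=\pi+\tau w$, where

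$$\tau=\frac{\varphi_V(\pi)}{V-\bar\varphi_V(w)}.$$

This number is positive for large $V$ and tends to zero. Hence $v_V$ is feasible, and its active members are $g$ and the three members active at $\pi$.

The three old gradients and $\nabla g/V$ converge to a basis, since $h(w)\ne0$. Expand $\nabla F(v_V)$ in these four vectors. The first three coefficients converge to the positive coefficients at $\pi$.

Since $\nabla F(\pi)^Tw=0$ and $t(w)=0$, we have

$$\nabla F(v_V)^Tw=-\tau\big(y(w)^2+1\big)<0.$$

Also $\nabla g^Tw<0$. So the fourth coefficient is positive as well.

To a sequence of affine functions $g_0,\dots,g_k$ we attach the two systems

$$\mathcal G:=\{t,g_0,\dots,g_k\},\qquad\bar{\mathcal G}:=\{t,\bar g_0,\dots,\bar g_k,1-\ell\}.$$

The second one will describe the vertices created when $\Delta(\mathcal G)$ is cut off by a distant hyperplane.

**Definition 3.3.** The sequence $g_0,\dots,g_k$, $k\ge2$, is *admissible* if the following conditions hold.

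$(a_1)$ The coefficient of $s$ in each of $g_0,\dots,g_{k-1}$ is $1$, and $g_k=q-y+dz+et$ with $d\ne0$.

$(a_2)$ The pair $(f,\mathcal G)$ has at least $k(k-1)/2$ firm vertices with $z\ne0$. The pair $(\bar f,\bar{\mathcal G})$ has at least $2k$ firm vertices with $z\ne0$.

$(a_3)$ For $j=0,\dots,k-1$, the pair $(f,\mathcal G)$ has a pass $\pi_j$ with active members $t,g_j,g_{j+1}$. The point $\bar\pi:=(-1,0,1,0)$ is a pass of $(\bar f,\bar{\mathcal G})$ with active members $t,\bar g_0,1-\ell$.

$(a_4)$ The set $\Delta(\bar{\mathcal G})$ is bounded.

**Lemma 3.3.** *The following sequence is admissible:*

$$g_0=s+y-z-3,\qquad g_1=s-y+z-3,\qquad g_2=2-y-z+2t.$$

*Proof.* Condition $(a_1)$ is clear. Put $\pi_0=(0,0,3,0)$, $\pi_1=(2,0,5,0)$ and $v=(1,1,3,0)$. The four gradients of $\mathcal G$ are linearly independent, and

$$\begin{aligned}
\nabla f(\pi_0)&=\tfrac12\nabla g_0+\tfrac12\nabla g_1+3\nabla t,\\
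\nabla f(\pi_1)&=\nabla g_1+\nabla g_2+3\nabla t,\\
\nabla f(v)&=\tfrac12\nabla g_0+\tfrac12\nabla g_1+\nabla g_2+\nabla t,\\
\nabla\bar f(\bar\pi)&=\nabla\bar g_0+\nabla(1-\ell)+3\nabla t.
\end{aligned}$$

In each line, the members on the right vanish at the point in question, and the remaining members are positive there. At $\pi_0$, $\pi_1$ and $\bar\pi$, the gradients of the two active members other than $t$ have independent $(y,s)$-components. Thus $(a_3)$ holds, and $v$ is a firm vertex with $z\ne0$.

Next consider the origin and the points

$$p_1=(-1,-1,0,0),\quad p_2=(-1,1,2,0),\quad p_3=\tfrac13(1,-1,2,0),\quad p_4=(1,1,0,1).$$

At these five points, respectively, the members $1-\ell$, $\bar g_2$, $\bar g_1$, $\bar g_0$, $t$ of $\bar{\mathcal G}$ are positive, and all other members vanish. Hence $\Delta(\bar{\mathcal G})$ is the simplex with these vertices, and $(a_4)$ holds. Moreover,

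$$\big(\nabla\bar f(p_i)^Tp_j\big)_{i,j}=\begin{pmatrix}-2&0&0&2\\0&-2&2/3&2\\0&2/3&-2/9&2/3\\2&2&2/3&-2\end{pmatrix}.$$

The diagonal entries are negative and the others are nonnegative. So the derivative of $\bar f$ at $p_i$ towards each other vertex, including the origin, is positive. Therefore $p_1,\dots,p_4$ are firm, which completes $(a_2)$.

**Lemma 3.4.** *If there is an admissible sequence with last index $k$, then there is one with last index $k+1$.*

*Proof.* Let $g_0,\dots,g_k$ be admissible, and let $\sigma$ be the sign of $d$. We choose three large numbers $W$, $U$, $V$, in this order. Each is fixed before the next is chosen.

*Step 1: bending the facet $t=0$.* Put $h:=Wt-\sigma z$ and adjoin $h$ to both systems. We claim that, for large $W$, every firm vertex $v$ counted in $(a_2)$ gives a nearby firm vertex of the enlarged system.

If $t(v)>0$, or if $t(v)=0$ and $\sigma z(v)<0$, then $h(v)>0$ for large $W$. In this case $v$ itself remains firm.

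Otherwise $t(v)=0$ and $\sigma z(v)>0$. Replace the member $t$ by $h/W=t-\sigma z/W$. By Lemma 3.1 there is a firm vertex near $v$ at which $h$ is active. At this point $t=\sigma z/W>0$, so the member $t$ can be restored.

Fix $W$ so large that $(a_2)$ holds for $\mathcal G\cup\{h\}$ and $\bar{\mathcal G}\cup\{h\}$.

*Step 2: tilting the last constraint.* Replace $g_k$ by

$$g_k':=g_{k-1}+Ug_k=s-ay+\sigma\beta z+\gamma t+p,$$

and $\bar g_k$ by $\bar g_k'$. As $U\to\infty$ we have $g_k'/U\to g_k$ and

$$a=U+O(1),\qquad\beta=|d|U+O(1),\qquad\gamma=O(U),\qquad p=O(U).\tag{3.1}$$

By Lemma 3.1, for large $U$ this replacement preserves $(a_4)$. It also preserves $(a_2)$ for the systems enlarged by $h$.

For the systems without $h$, it preserves $(a_3)$ with the same passes. Indeed, the new member is positive at $\pi_0,\dots,\pi_{k-2}$, and its linear part is positive at $\bar\pi$. At $\pi_{k-1}$ it is active, the span of the active gradients is unchanged, and

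$$\lambda\nabla g_{k-1}+\lambda'\nabla g_k=\Big(\lambda-\frac{\lambda'}U\Big)\nabla g_{k-1}+\frac{\lambda'}U\nabla g_k'.$$

So the coefficients at $\pi_{k-1}$ remain positive for large $U$.

Put

$$\pi^*:=(a,0,a^2-p,0),\qquad\rho:=(1/a,0,1,0).$$

By $(a_1)$ and (3.1), for $j<k$ we have $g_j(\pi^*)=U^2+O(U)$ and $\bar g_j(\rho)=1+O(1/U)$. Since $W$ is already fixed, we can choose $U$ so that, in addition, for all $j<k$,

$$a>\max\{0,y(\pi_j)\},\qquad\beta>1,\qquad g_j(\pi^*)>0,\qquad\bar g_j(\rho)>0,\tag{3.2}$$

$$a^2>p+\gamma+\beta W,\qquad a^2>\gamma-2+(\beta+\sigma)W.\tag{3.3}$$

In the system $\{t,\bar g_0,\dots,\bar g_{k-1},\bar g_k',h,1-\ell\}$, the point $\rho$ is feasible. Its active members are $\bar g_k'$, $1-\ell$, $h$ and $t$. Their gradients are independent, and

$$a^2\nabla\bar f(\rho)=\nabla\bar g_k'+\nabla(1-\ell)+(\beta+\sigma)\nabla h+\big(a^2-\gamma+2-(\beta+\sigma)W\big)\nabla t.$$

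By (3.2) and (3.3), $\rho$ is a firm vertex. It is not among those already counted, because $z(\rho)=0$.

*Step 3: moving the cut off the passes.* Put

$$q':=a+\beta/V,\qquad g_{k+1}:=q'-y+Vh.$$

We show that $g_0,\dots,g_{k-1},g_k',g_{k+1}$ is admissible for large $V$. Condition $(a_1)$ is clear. Condition $(a_4)$ holds because we have only added an inequality.

We have $g_{k+1}/V\to h$ and $\bar g_{k+1}/V\to h$. By Lemma 3.1, all firm vertices kept in Step 2 persist with $z\ne0$. The vertex $\rho$ also persists. At its new position $t=\bar g_{k+1}=0$, so $\sigma z=-y/V\ne0$ there.

Apply Lemma 3.2 to $\pi_0,\dots,\pi_{k-1}$ with $\varphi_V=q'-y$, which is allowed by (3.2). Apply it also to $\bar\pi$ with $\varphi_V=-y$. All these passes survive, and each gives one more firm vertex with $z\ne0$.

In each system, the vertices just listed have distinct limits as $V\to\infty$. They are therefore distinct for large $V$. Their numbers are at least

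$$\frac{k(k-1)}2+k=\frac{(k+1)k}2\qquad\text{and}\qquad2k+2,$$

which proves $(a_2)$.

It remains to find the new pass. Put $\pi_k:=(q',0,aq'-p,0)$. The members $t,g_k',g_{k+1}$ vanish at this point. Since $\pi_k\to\pi^*$, the other members are positive there by (3.2). The $(y,s)$-components of $\nabla g_k'$ and $\nabla g_{k+1}$ are $(-a,1)$ and $(-1,0)$, which gives the required independence. Finally,

$$\nabla f(\pi_k)=\nabla g_k'+\frac\beta V\nabla g_{k+1}+(aq'-p-\gamma-\beta W)\nabla t.$$

The last coefficient is positive by (3.3), since $q'>a>0$. Thus $(a_3)$ holds.

**Proof of Theorem 3.1.** Put $k=m+1$. By Lemmas 3.3 and 3.4 there is an admissible sequence $g_0,\dots,g_k$. For large $R$, consider the system

$$\mathcal H:=\{t,g_0,\dots,g_k,R-\ell\},$$

which has $N=k+3=m+4$ members.

The firm vertices of $(f,\mathcal G)$ are firm vertices of $(f,\mathcal H)$ at which $R-\ell$ is inactive. To find the others, substitute $x=R\xi$. Then

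$$R^{-2}f(R\xi)=\bar f(\xi)+\frac{s(\xi)}R,\qquad R^{-1}g_j(R\xi)=\bar g_j(\xi)+\frac{g_j(0)}R,\qquad R^{-1}\big(R-\ell(R\xi)\big)=1-\ell(\xi).$$

The rescaled pair converges to $(\bar f,\bar{\mathcal G})$. The only vertex of $\Delta(\bar{\mathcal G})$ at which $1-\ell$ can be inactive is the origin. Hence $1-\ell$ is active at each of the $2k$ vertices in $(a_2)$. By Lemma 3.1, the pair $(f,\mathcal H)$ has $2k$ firm vertices at which $R-\ell$ is active.

The total number of firm vertices is therefore at least

$$\frac{k(k-1)}2+2k=\frac{N(N-3)}2=\frac{(m+1)(m+4)}2.$$

The set $\Delta(\mathcal H)$ has the same recession cone as $\Delta(\bar{\mathcal G})$, so it is bounded. It has interior points near any firm vertex. By (1.2), it has no further vertices.

Finally, take the four members active at one vertex as new affine coordinates, and drop the constant term of the objective. This puts the problem in the form $(P)$ with $m$ rows. The inertia of $D$ is that of $\bar f$, and the theorem follows.

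The first consequence shows how many local solutions are compatible with continuity.

**Corollary 3.1.** *For $n=4$ and every $m\ge1$, there is a nonempty open set of data $(D,A,c,b)$ on which $\mathrm{sol}(\cdot)$ is single-valued and continuous, while the set of local solutions consists of exactly $(m+1)(m+4)/2$ points, each depending continuously on the data.*

*Proof.* Take the problem of Theorem 3.1, and change $c$ slightly so that $f$ has distinct values at the vertices. By Lemma 3.1 and (1.2), every nearby problem has a bounded constraint set with the same number of vertices. They are all firm and move continuously.

The objective is strictly concave along each edge, since both endpoints are strict local solutions. Hence no face of positive dimension carries a local solution. The unique global solution is the vertex with the smallest value.

To pass to growing dimension we need two standard devices. The first is the wedge of Klee and Walkup [8], applied to all constraints at once. The second is a quadratic penalty.

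**Lemma 3.5.** *Let $\mathcal G=\{g_1,\dots,g_N\}$ be a system on $\mathbf R^n$ with $\Delta(\mathcal G)$ bounded, and let $(F,\mathcal G)$ have $r\ge1$ firm vertices. Then*

(i) *some quadratic function has at least $2^{N-n}r$ firm vertices for a system of $2N$ members on $\mathbf R^{n+N}$ with a bounded feasible set;*

(ii) *some quadratic form has at least $r$ strict local minimizers on the simplex $\{\xi\in\mathbf R^N:\xi\ge0,\ \sum\xi_i=1\}$.*

*Proof.* (i) Take the members $g_i(x)\pm w_i$ and the objective $F(x)-\frac\varepsilon2\|w\|^2$. The feasible set is bounded.

Let $v$ be a firm vertex with active index set $I$. Choose signs $\sigma_i$ for $i\notin I$. Put $w_i=\sigma_ig_i(v)$ for $i\notin I$, and $w_i=0$ for $i\in I$. Exactly $n+N$ members are active at $(v,w)$, and their gradients are independent. For small $\varepsilon>0$,

$$\nabla F(v)-\varepsilon\sum_{i\notin I}g_i(v)\nabla g_i=\sum_{i\in I}\mu_i\nabla g_i\qquad\text{with all }\mu_i>0.$$

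Give the coefficient $\varepsilon g_i(v)$ to $g_i-\sigma_iw_i$ for $i\notin I$, and the coefficient $\mu_i/2$ to each of $g_i\pm w_i$ for $i\in I$. These coefficients show that $(v,w)$ is firm.

(ii) Since $\Delta(\mathcal G)$ is bounded and has interior points, there are $\kappa_i>0$ with $\sum\kappa_ig_i\equiv1$. The map $x\mapsto(\kappa_ig_i(x))_i$ embeds $\mathbf R^n$ in the hyperplane $\sum\xi_i=1$. Extend $x$ to affine coordinates $(x,\zeta)$ on this hyperplane, so that the image is $\{\zeta=0\}$. Put $F_C:=F(x)+C\|\zeta\|^2$.

For a firm vertex $v$ with active index set $I$, let $\eta:=(\xi_i)_{i\in I}$. Then $(\eta,\zeta)$ are affine coordinates with origin $v$. For large $C$, the function $\zeta\mapsto F_C(0,\zeta)$ is strictly convex, and its minimizer $\zeta_C$ tends to $0$.

At $(0,\zeta_C)$ the coordinates $\xi_i$ with $i\notin I$ are positive. The derivatives $\partial F_C/\partial\eta_i$ at this point converge to their positive values at $v$. Thus, for fixed large $C$, there is $\kappa>0$ such that, for $\eta\ge0$,

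$$F_C(\eta,\zeta_C+u)-F_C(0,\zeta_C)\ge\kappa\big(\|\eta\|+\|u\|^2\big)-O\big(\|\eta\|^2+\|\eta\|\,\|u\|\big).$$

Hence $(0,\zeta_C)$ is a strict local minimizer on the simplex. Distinct vertices give distinct minimizers for large $C$. On the hyperplane $\sum\xi_i=1$, the function $F_C$ agrees with a quadratic form.

**Corollary 3.2.** *Put $r:=152\cdot2^{15}=4980736$, so that $r^{1/38}>1.5005$. Then $\nu(23j,15j)\ge r^j$ for all $j\ge1$. For every $N\ge38$, some quadratic form has at least $r^{\lfloor N/38\rfloor}$ strict local minimizers on the standard simplex of $\mathbf R^N$.*

*Proof.* Theorem 3.1 with $m=15$ gives $152$ firm vertices with $19$ inequalities in $\mathbf R^4$. Lemma 3.5(i) then gives $r$ firm vertices with $38$ inequalities in $\mathbf R^{23}$.

Take $j$ copies in disjoint variables and add their objectives. This gives $r^j$ firm vertices with $38j$ inequalities in $\mathbf R^{23j}$. Using the members active at one of these vertices as coordinates proves the first assertion.

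For the second, take $j=\lfloor N/38\rfloor$, add $N-38j$ members identically equal to $1$, and apply Lemma 3.5(ii).

*Remarks.* The two bounds in (1.1) differ by $3m+13$, and we have not determined $\nu(4,m)$ exactly. Our construction does not give the local solutions a common value. It therefore does not decide whether a finite set of global solutions in four variables can be substantially larger than the roughly $N^2/4$ points given by products of polygons.

## References

1. N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes,* Contemp. Math. **223** (1999), 57–90.
2. D. Barnette, *A family of neighborly polytopes,* Israel J. Math. **39** (1981), 127–140.
3. D. T. Bishop and C. Cannings, *Models of animal conflict,* Adv. Appl. Probab. **8** (1976), 616–621.
4. I. M. Bomze and W. Schachinger, *Constructing patterns of (many) ESSs under support size control,* Dyn. Games Appl. **10** (2020), 618–640.
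5. I. M. Bomze, W. Schachinger and R. Ullrich, *The complexity of simple models: a study of worst and typical hard cases for the standard quadratic optimization problem,* Math. Oper. Res. **43** (2018), 651–674.
6. H. Chen and A. Padrol, *Scribability problems for polytopes,* European J. Combin. **64** (2017), 1–26.
7. J. Doolittle, J.-P. Labbé, C. Lange, R. Sinn, J. Spreer and G. M. Ziegler, *Combinatorial inscribability obstructions for higher dimensional polytopes,* Mathematika **66** (2020), 927–953.
8. V. Klee and D. W. Walkup, *The $d$-step conjecture for polyhedra of dimension $d<6$,* Acta Math. **117** (1967), 53–78.
9. P. McMullen, *The maximum numbers of faces of a convex polytope,* Mathematika **17** (1970), 179–184.
10. H. X. Phu and N. D. Yen, *On the stability of solutions to quadratic programming problems,* Math. Program. **89** (2001), 385–394.
11. I. Shemer, *Neighborly polytopes,* Israel J. Math. **43** (1982), 291–314.
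12. N. N. Tam, *On continuity properties of the solution map in quadratic programming,* Acta Math. Vietnam. **24** (1999), 47–61.
13. G. T. Vickers and C. Cannings, *Patterns of ESS's I,* J. Theoret. Biol. **132** (1988), 387–408.
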